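# Hot Starts, Cleaner Encoders: A Quartic Law for the Initial Temperature in Multimodal Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive score can become free of modality-specific nuisance while its encoders keep some, and simulations suggest that a high initial temperature removes most of the remainder. We ask how much it removes and what this costs. For linear encoders with expected-norm normalization and a learned temperature, we answer both questions with exact leading constants as the initial temperature $\tau_0$ grows. Cooling first drives both encoders toward rank one. Exactly two shared directions are then learned by a time of order $\tau_0^3$. All the others arrive together after a plateau of order $\tau_0^4$, although the data treat every shared direction identically. By then the nuisance energy is $\exp(-\Theta(\tau_0^4))$. The delay is polynomial only because the two encoders are slightly misaligned: from identical initial encoders, even the second direction takes time $\exp(\Theta(\tau_0^2))$.

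## 1 Introduction

Two-encoder contrastive models usually learn their temperature along with their representations (Radford et al., 2021). Anonymous (2027) analyzes this joint flow in a noisy Gaussian model. That work proves that nuisance disappears from the similarity score, although it can survive in both encoders. It also reports a measurement that its theorems do not explain. For initial temperatures $1$, $3$ and $10$, the median nuisance energy left in the encoders is $0.528$, $1.27\times10^{-3}$ and $2.16\times10^{-18}$.

This suggests using a hot start as an encoder denoiser. The evident cost is the time needed to cool, which is cubic in $\tau_0$. We show that a larger cost comes after cooling has ended. The expected norm has logarithmically divergent curvature at rank-one matrices, so during cooling it suppresses signal along with nuisance. How deeply it does so depends on the small disagreement that remains between the encoders.

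We prove three results.

- **Learning times.** We find the sharp asymptotics of the time at which each shared direction is learned. The dominant plateau is at rank two, for every shared dimension $r\ge3$ and output dimension $d\ge r$.
- **Denoising.** We find the exact exponent of the nuisance energy at the time of full recovery. The corresponding upper bound holds forever afterward.
- **The role of misalignment.** Identical initial encoders stall at rank one for an exponentially long time, which we determine up to a constant factor.

## 2 Related Work

The closest work is Anonymous (2027), whose model we use unchanged; its normalization comes from Gui et al. (2025). Its results concern limits at a fixed initial temperature. They guarantee at least one shared direction generically, but give no learning times and no generic estimate of the remaining nuisance.

Ren & Li (2023) show that a high-temperature stage aligns two linear encoders while worsening their conditioning, and that a colder stage repairs this in polynomial time. They use a prescribed schedule and root-mean-square normalization, and their ill-conditioning comes from unequal signal strengths. Here the strengths are equal and the normalizer itself causes the collapse. Ziyin et al. (2023) study normalization-induced collapse through the loss landscape. Yaras et al. (2025) relate a learned temperature to the modality gap.

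Stepwise learning is familiar from small initialization (Saxe et al., 2014; Jacot et al., 2021; Simon et al., 2023). Our initialization has fixed size, and training itself produces the small quantities. Exponential delays are known for constructed objectives (Du et al., 2017) and deep scalar networks (Shamir, 2019). Xiong et al. (2024) show that imbalance between two factors accelerates the final convergence of matrix sensing. Theorem 3 exhibits a different benefit of asymmetry, which concerns escape from a saddle.

The proofs use invariant cones (Hirsch et al., 1977), the column-distance method for least singular values (Sankar et al., 2006), and the Gram-difference identity of Anonymous (2027, Eq. 24).

## 3 Problem Setup

### 3.1 Data and encoders

In the latent input bases, the two observations are
$$X_A=(z,\xi_A)+\varepsilon_A\in\mathbb R^{d_1},\qquad X_B=(z,\xi_B)+\varepsilon_B\in\mathbb R^{d_2}.$$
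The five sources are independent centered isotropic Gaussians. The shared signal $z\in\mathbb R^r$ has variance $1$, the nuisances $\xi_A,\xi_B$ have variance $\nu^2$, and the noises have variance $\sigma^2$. Put
$$a=1+\sigma^2,\qquad b=\sigma^2+\nu^2,\qquad \beta=b/a .$$
The marginal covariances $\Sigma_A,\Sigma_B$ have the form $\operatorname{diag}(aI_r,bI)$, and the cross-covariance is $J=\operatorname{diag}(I_r,0)\in\mathbb R^{d_2\times d_1}$. Throughout,
$$d\ge r\ge3,\qquad d_1,d_2\ge r+2,\qquad 0<\beta\le1 .$$

Split the encoders into signal and nuisance columns, $W_A=[U\ P]$ and $W_B=[V\ Q]$, with $U,V\in\mathbb R^{d\times r}$. We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|$ for the operator norm, and $\sigma_j(\cdot)$ for singular values. The nuisance energy is $\Psi=|P|^2+|Q|^2$.

### 3.2 Loss and gradient flow

Let $K_A=W_A\Sigma_AW_A^\top$ and $N_A=\mathbb E|W_AX_A|$, and likewise for $B$. With $\alpha=1/(\tau N_AN_B)$, the symmetrized population InfoNCE loss is
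$$\mathcal L=\alpha^2\operatorname{tr}(K_AK_B)-2\alpha\langle U,V\rangle .\tag{1}$$
The state $(W_A,W_B,\tau)$ follows the Euclidean gradient flow of $\mathcal L$, starting from $\tau(0)=\tau_0$ and $|W_A|=|W_B|=1$. Let $\mathcal M$ be this product of unit spheres. These conventions include the default experimental setting of Anonymous (2027).

We take from that work formula (1) and the following facts.

- The flow is unique and global, and it conserves both encoder norms (Theorems A.6 and C.3, Proposition B.1).
- The expected norm is $C^1$ at nonzero matrices and $C^2$ at rank at least two (Lemmas A.2 and A.5).
- The expected norm and the loss are definable in an o-minimal structure (Lemma B.8).

## 4 Main Results

### 4.1 Initialization and learning times

An initialization is *generic* if its law is absolutely continuous on $\mathcal M$. We draw it once and then let $\tau_0\to\infty$.

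The best loss available to a score of rank $k\le r$ is $-k/a^2$. We therefore define the time at which the $k$th direction is learned by
$$T_k=\inf\{t:\ \mathcal L(t)\le-(k-\tfrac12)/a^2\},\qquad 1\le k\le r .$$

### 4.2 Two directions, then a quartic plateau

**Theorem 1 (Learning times).** *Under generic initialization, the following hold as $\tau_0\to\infty$.*

*(i) Almost surely,*
$$T_1\sim\frac{a}{3\pi}\,\tau_0^3,\qquad T_2-T_1\sim a^2\tau_0^2 .$$

*(ii) For every $3\le k\le r$,*
$$\frac{T_k}{\tau_0^4}\longrightarrow\frac{a^2(2+\beta)}{32}\quad\text{in probability}.$$
*The lower bound in (ii) holds almost surely.*

**The mechanism: misalignment limits the collapse.** The following outline is made rigorous in the appendices. In the clock $ds=2\alpha\,dt$, cooling lasts until $s\approx\tau_0^2/2$, and both encoders approach a common rank-one matrix. An encoder at distance $\epsilon$ from rank one damps its transverse signal at rate $\log(1/\epsilon)$.

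Three small quantities escape this damping. They are the difference $x$ of the two output directions, the difference $y$ of the two input directions, and the nuisance $p$ along the leading output direction. Their sizes are roughly $e^{-2s}$, $e^{-2s}$ and $e^{-\beta s}$. The product $xp^\top$ keeps pushing the encoder away from rank one, so $\log(1/\epsilon)\approx(2+\beta)s$. The total damping is therefore
$$L=\int_0^{\tau_0^2/2}(2+\beta)s\,ds=\frac{(2+\beta)\tau_0^4}{8}.\tag{2}$$

The product $xy^\top$ leaves a signal seed of size about $e^{-2\tau_0^2}$. Because this seed has rank one, it restores exactly one more direction. The others must regrow from $e^{-L}$.

### 4.3 The nuisance left in the encoders

**Theorem 2 (Denoising exponent).** *Under generic initialization,*
$$\frac{1}{\tau_0^4}\log\frac1{\Psi(T_r)}\longrightarrow\frac{\beta(2+\beta)}4\quad\text{in probability}.$$
*Almost surely, both $\sup_{t\ge T_3}\Psi(t)$ and $\limsup_{t\to\infty}\Psi(t)$ are at most $\exp\{-(\beta(2+\beta)/4-o(1))\tau_0^4\}$.*

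Together the two theorems give an exchange rate between denoising and training time, $\log(1/\Psi(T_r))/T_r\to8\beta/a^2$. None of the leading constants depends on the dimensions or on the law of the initialization.

### 4.4 Identical encoders

When $x=y=0$, nothing opposes the damping, and $\log(1/\epsilon)$ grows exponentially.

**Theorem 3 (Exponential delay).** *Let $d_1=d_2$ and $W_A(0)=W_B(0)$, with an absolutely continuous law on the unit sphere. Almost surely there are $c,C>0$ such that, for all large $\tau_0$,*
$$c\,e^{\beta\tau_0^2/2}\le T_2\le C\,e^{\beta\tau_0^2/2}.$$

## 5 Discussion

A hot start denoises the encoders by nearly erasing all but one of their directions, and the plateau is the time needed to rebuild the signal. During the plateau the temperature has settled, the encoders are aligned, and the gradient and nuisance are tiny. Yet the score contains only two of the $r$ shared directions.

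**Limitations.** The results concern exact population flow with unit encoder norms, $\nu^2\le1$, and direct optimization of $\tau$. They rely on the singularity of the expected norm, and we make no claim for cosine normalization. We do not bound the limiting nuisance from below.

We ran no experiments. The sweep of Anonymous (2027) agrees qualitatively with Theorem 2, but its Monte Carlo normalizers and solver tolerance prevent a test of the constants. Rounding or gradient noise would supply larger seeds than the exact flow does.

## Appendix Contents

| Section | Contents |
|---|---|
| A | Flow equations and estimates for the normalizer |
| B | Infinite temperature: collapse, local equations, generic misalignment |
| C | Cooling and the first two directions: Theorem 1(i) |
| D | The rank-two plateau: Theorems 1(ii) and 2 |
| E | Identical encoders: Theorem 3 |

Constants $c,C>0$ are independent of time and of $\tau_0$, and $\asymp$ means equality up to such constants. Differential inequalities hold almost everywhere. Each formula for encoder $A$ has a counterpart for $B$. We put $\omega(z)=z(1+|\log z|)$.

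We use two published results.

- **Bounded length** (Kurdyka, 1998, Theorem 2). The gradient trajectories of a definable $C^1$ function on a bounded open set have uniformly bounded length.
- **Saddle avoidance** (the center-stable manifold theorem, as used by Lee et al., 2019). For a $C^1$ vector field, the points converging to equilibria with an eigenvalue of positive real part form a null set.

## A Flow Equations and the Normalizer

### A.1 The rescaled flow

For a standard Gaussian vector $g$, define
$$\mathsf T(K)=\mathbb E\frac{gg^\top}{\sqrt{g^\top Kg}}=\int_0^\infty(I+zK)^{-1}d\mu_K(z),\qquad d\mu_K=\frac{dz}{\sqrt{2\pi z\det(I+zK)}}.\tag{3}$$
The second form follows from $y^{-1/2}=\int_0^\infty e^{-zy/2}(2\pi z)^{-1/2}dz$. We have $N_A=\operatorname{tr}(K_A\mathsf T(K_A))$ and $\nabla N_A=\mathsf T(K_A)W_A\Sigma_A$. Put
$$\gamma=\langle U,V\rangle-\alpha\operatorname{tr}(K_AK_B),\qquad \Lambda_A=\frac{a\mathsf T(K_A)}{N_A},\qquad G_A=a\alpha K_B+\gamma\Lambda_A .$$

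Primes denote derivatives in the clock $ds=2\alpha\,dt$, and $S_k$ is the value of $s$ at time $T_k$. Differentiating (1) gives
$$U'=V-G_AU,\qquad P'=-\beta G_AP,\qquad \tau\tau'=-\gamma.\tag{4}$$

The stacked matrices $Z=\binom UV$ and $W=[W_A\ W_B]$ therefore satisfy $Z'=HZ$ and $W'=W\widetilde H$, where
$$H=\begin{pmatrix}-G_A&I\\ I&-G_B\end{pmatrix},\qquad \widetilde H=\begin{pmatrix}-\gamma\widetilde\Lambda_A&\mathsf E^\top\\ \mathsf E&-\gamma\widetilde\Lambda_B\end{pmatrix},\tag{5}$$
$$\mathsf E=J-\alpha\Sigma_BW_B^\top W_A\Sigma_A,\qquad \widetilde\Lambda_A=\Sigma_A^{1/2}\,\mathsf T\big(\Sigma_A^{1/2}W_A^\top W_A\Sigma_A^{1/2}\big)\,\Sigma_A^{1/2}/N_A .$$
For any equation $Y'=HY$ with symmetric $H$, the derivative of $\log\sigma_j(Y)$ is the Rayleigh quotient of $H$ at a corresponding left singular vector.

### A.2 Logarithmic curvature

Suppose $W_A$ has rank at least two. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K_A$, and set
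$$\ell_A=\frac{a\log(\lambda_1/\lambda_2)}{\sqrt{2\pi\lambda_1}\,N_A}.$$

**Lemma A.1 (Normalizer estimates).** *The following hold uniformly near $\mathcal M$.*

*(i) $\Lambda_A$ is positive definite and commutes with $K_A$. Its eigenvalue on the leading eigenvector of $K_A$ is $a/\lambda_1+O(\sqrt{\lambda_2})$, and its other eigenvalues are $\ell_A+O(1)$. Also $N_A=\sqrt{2\lambda_1/\pi}+O(\sqrt{\lambda_2})$.*

*(ii) If $e,f$ are leading singular vectors of $W_A$, then $D^2N_A/N_A=\ell_A\mathcal S_A+O(1)$, where*
$$\mathcal S_A[M]=a^{-1}(I-ee^\top)\,M\Big(\Sigma_A-\frac{\Sigma_Aff^\top\Sigma_A}{f^\top\Sigma_Af}\Big).$$
*This symmetric operator vanishes on the tangent space of the rank-one matrices at $ef^\top$. Its spectrum on the normal space lies in $[\beta,1]$.*

*(iii) $|\Lambda_AK_A-\Lambda_BK_B|\le C\omega(|K_A-K_B|)$ and $\langle P,\Lambda_AP\rangle\le C\omega(|P|^2)$. Where $\lambda_2\ge c$, the matrix $\Lambda_A$ is a bounded $\frac12$-Hölder function of $K_A$.*

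*Proof.* (i) Split the integral (3) at $1/\lambda_1$ and $1/\lambda_2$. The outer pieces are bounded. On the middle piece, the $i$th diagonal integrand for $i\ge2$ is
$$\frac{1+O(1/(z\lambda_1)+z\lambda_2)}{\sqrt{2\pi\lambda_1}\;z}.$$
This gives the transverse eigenvalues. The leading one follows from $\operatorname{tr}(K_A\Lambda_A)=a$. The estimate for $N_A$ is the triangle inequality.

(ii) Put $Y=W_A\Sigma_A^{1/2}$ and $\mathsf R=(I+zYY^\top)^{-1}$. The derivative of $\mathsf T(YY^\top)Y$ in direction $M$ is
$$\int\big[\mathsf RM(I+zY^\top Y)^{-1}-z\mathsf RYM^\top\mathsf RY-z\langle\mathsf RY,M\rangle\mathsf RY\big]\,d\mu .$$
The last two terms contribute $O(|M|)$, because $z\|\mathsf RY\|^2\le\sum_i z\lambda_i/(1+z\lambda_i)^2$ and $d\mu\le C\,dz/z$.

The first term acts entrywise in the singular bases of $Y$. By the same splitting, its $(i,j)$ multiplier is bounded if $i=1$ or $j=1$. Otherwise it equals $\log(\lambda_1/\lambda_2)/\sqrt{2\pi\lambda_1}+O(1)$. The leading singular vectors of $Y$ are within $O(\sqrt{\lambda_2})$ of $e$ and $\Sigma_A^{1/2}f/|\Sigma_A^{1/2}f|$, and $\ell_A\sqrt{\lambda_2}$ is bounded. This proves the formula. The spectral claim follows from eigenvalue interlacing.

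(iii) For $z\ge1$, the integrand of $K\mathsf T(K)$ is $O(z^{-2})$ and its $K$-derivative is $O(z^{-1})$. Splitting at $z=1/|K_A-K_B|$ gives the first bound. When $\lambda_2\ge c$, the corresponding orders for $\mathsf T$ are $z^{-3/2}$ and $z^{-1/2}$, which gives the Hölder bound. The part of $P$ orthogonal to the leading eigenvector has squared norm at most $\min(|P|^2,C\lambda_2)$, so (i) gives the remaining bound. □

In particular, $\|\Lambda_A\|\le C(1+\log(1/\sigma_2(P)))$. By (4) and Gronwall's inequality, $\log(1/\sigma_2(P))$ stays finite if it starts finite. We discard the null set on which $P(0)$ or $Q(0)$ has rank below two. The vector field is then $C^1$ near every finite trajectory segment.

## B The Infinite-Temperature Flow

Setting $\alpha=0$ in (4) gives the *hot flow* on $\mathcal M$. On bounded $s$-intervals, it is the limit of the encoder flow as $\tau_0\to\infty$.

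### B.1 Collapse to rank one

Let $\mathcal R\subset\mathcal M$ be the set on which $P=Q=0$ and $U=V$ has rank one.

**Lemma B.1.** *Almost every hot trajectory converges to a point of $\mathcal R$. The same holds within $\{W_A=W_B\}$.*

*Proof.* The hot flow is $W'=N_AN_B\nabla\mathcal J$, where $\mathcal J=\langle U,V\rangle/(N_AN_B)$. By bounded length, it converges to a critical point.

Suppose the limiting value of $\mathcal J$ is nonpositive. Then $\gamma\le0$ throughout, so $P^\top P$ and $Q^\top Q$ are nondecreasing and their limits have rank at least two. Stationarity forces $\gamma=0$, and then $U=V=0$. The field is $C^1$ near this point, and $\mathcal J$ has positive curvature in the directions $U=V$. Saddle avoidance excludes this case.

At a limit with $\gamma>0$, stationarity gives
$$P=Q=0,\qquad V=\gamma\Lambda_AU,\qquad U=\gamma\Lambda_BV,$$
where at rank one $\Lambda_A$ is restricted to the range of $K_A$. Thus $U$ and $V$ have the same rank $k$ and the same singular vectors. Call their singular values $u_i$ and $v_i$.

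The vector $(v_i)$ is proportional to the gradient of the symmetric convex function $\mathbb E(\sum u_i^2g_i^2)^{1/2}$, so it is ordered like $(u_i)$. By (3), a larger $u_i$ corresponds to a strictly smaller eigenvalue of $\Lambda_A$. Hence $u_i>u_j>0$ would give $1\le v_i/v_j<u_i/u_j$. The other stationarity equation would then give $u_i/u_j\le v_i/v_j$, a contradiction.

So $U=V$, with $k$ equal singular values. If $k\ge2$, change two squared singular values to $1/k\pm z$ in both encoders. Then $N_A$ has zero first derivative and negative second derivative at $z=0$, so $\mathcal J=N_A^{-2}$ has positive curvature. Saddle avoidance leaves only $k=1$. All the perturbations used preserve $W_A=W_B$. □

### B.2 Equations near rank one

Near $\mathcal R$, use the leading singular vectors of $U$ and $V$ to write
$$U=\sigma_1(U)e_Af_A^\top+u,\quad V=\sigma_1(V)e_Bf_B^\top+v,\quad P=e_Ap^\top+\widetilde P,\quad Q=e_Bq^\top+\widetilde Q,$$
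where $e_A^\top\widetilde P=0$ and $e_B^\top\widetilde Q=0$. Choose signs so that $x=e_B-e_A$ and $y=f_B-f_A$ are small. Define
$$w=|u|+|v|+|\widetilde P|+|\widetilde Q|,\qquad \rho=|x|+|y|+|p|+|q|+w,$$
$$\mathcal D=\ell_A(|u|+|\widetilde P|)+\ell_B(|v|+|\widetilde Q|),\qquad \mathcal E=\rho\,(|x|+w+|\gamma|\mathcal D).$$
Finally, put $m=a^2\alpha$ and $\tau_*=\pi a/2$.

**Lemma B.2 (Local equations).** *For small $\rho$ and $\tau_*/2\le\tau\le\infty$,*
$$m=\frac{\tau_*}{\tau}(1+O(\rho)),\qquad \gamma=1-m+O(\rho),\qquad \mathcal L=\frac{m^2-2m}{a^2}+O(\rho),\tag{6}$$
$$\ell_A=(1+O(\rho))\log\frac1{|u|+|\widetilde P|}+O(1),\tag{7}$$
*and*
$$\begin{aligned}
x'&=-2\gamma x+O(\mathcal E),\\
y'&=-2y+O\big(\rho(|y|+|u|+|v|)\big),\\
p'&=-\beta p+O\big(\rho(|p|+|\widetilde P|)\big),\\
u'&=v+xy^\top-\gamma\ell_Au+O\big(|\gamma||u|+\rho(|u|+|v|+|x||y|)\big),\\
\widetilde P'&=-(\gamma+\beta m)xp^\top-\beta\gamma\ell_A\widetilde P+O\big((|\gamma|+\rho)|\widetilde P|+|p|\mathcal E\big).
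\end{aligned}\tag{8}$$
*Exchanging the encoders, which negates $x$ and $y$, gives the equations for $q,v,\widetilde Q$.*

*Proof.* We have
$$K_A=(a+O(\rho^2))e_Ae_A^\top+O\big(\rho(|u|+|\widetilde P|)\big),\qquad \lambda_2\asymp(|u|+|\widetilde P|)^2 .$$
Lemma A.1(i) gives (6) and (7). In particular, $\mathcal D\le C\omega(w)$ and $\mathcal E=O(\rho)$. With $E=I-e_Ae_A^\top$ and $F=I-f_Af_A^\top$, the same lemma gives
$$e_A^\top G_Ae_A=1+O(\rho),\qquad EG_Ae_A=mx+O(\mathcal E),\qquad EG_AE=\gamma\ell_AE+O(|\gamma|+\rho).$$

Differentiate the decomposition of $U$, using $e_A^\top u=0$ and $uf_A=0$:
$$\sigma_1(U)e_A'-uf_A'=EU'f_A=(1-m)x+O(\mathcal E),$$
$$\sigma_1(U)f_A'-u^\top e_A'=FU'^\top e_A=y+O\big(\rho(|y|+|u|+|v|)\big).$$
Thus $e_A'=\gamma x+O(\mathcal E)$, and $f_A'=y$ up to the second error. Subtracting these from their $B$ counterparts gives the first two equations.

Next, $u'=EVF-EG_Au+O(\rho|u|)$ and $EVF=xy^\top+v+O(\rho(|x||y|+|v|))$. This gives the fourth equation. The remaining two follow from
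$$p'=-\beta P^\top G_Ae_A+\widetilde P^\top e_A',\qquad \widetilde P'=-\beta EG_AP-e_A'p^\top-e_Ae_A'^\top\widetilde P.\qquad\square$$

Consider the four triples
$$(X,Y,\kappa)=(|x|,w,2\gamma),\quad(|y|,|u|+|v|,2),\quad(|p|,|\widetilde P|,\beta),\quad(|q|,|\widetilde Q|,\beta).$$
For each, let $\mathcal D_Y$ be the sum of the terms of $\mathcal D$ that correspond to $Y$, so that $\mathcal D_Y\ge c\log(1/\rho)Y$. When $\gamma\ge\frac12$ and $\rho$ is small, (8) gives
$$|X'+\kappa X|\le C\rho(X+\mathcal D_Y),\qquad Y'\le-c\mathcal D_Y+C\rho X.\tag{9}$$
Adding and subtracting yields
$$(X+Y)'\le-(\kappa-C\rho)(X+Y),\qquad (X-Y)'\ge-(\kappa+C\rho)(X-Y).\tag{10}$$

### B.3 Misalignment is generic

**Lemma B.3.** *On almost every hot trajectory, eventually $X>Y$ for all four triples.*

*Proof.* By (10), the inequality persists once it holds at a late time. If it never does, (9) shows that $X+Y$ decays faster than every exponential. We show that this happens only on a null set.

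Near a point of $\mathcal R$, write each encoder as $\sqrt{1-|n|^2}\,ef^\top+n$, where $n$ is normal to the rank-one matrices at $ef^\top$. Use a convex chart $(\xi,\eta)$, in which $\xi$ describes the two rank-one parts and $\eta$ lists the normal parts in smooth orthonormal frames.

By Lemma A.1(ii) and the boundedness of $\ell_A|n_A|$, the Jacobian of the field in this chart is
$$-\operatorname{diag}(0,\mathcal S)+O(1),\qquad \mathcal S\succeq c\log(1/|\eta|).$$
Integrate this along segments. The singular set has codimension at least two, so continuity extends the result to segments that meet it. The difference of two trajectories then obeys
$$|\delta\xi'|\le C(|\delta\xi|+|\delta\eta|),\qquad |\delta\eta|'\le-\Gamma|\delta\eta|+C|\delta\xi|,$$
with $\Gamma>3C$ if the chart is small. So the cone $|\delta\eta|\le|\delta\xi|$ is invariant, and inside it $|\delta\xi(s)|\ge e^{-2Cs}|\delta\xi(0)|$.

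Fix a slice $\eta=\text{const}$. Consider its points whose trajectories stay in the chart and satisfy $X+Y\le Ke^{-Ms}$ for all $s$. Rank-one truncation preserves the set $\{X=Y=0\}$. Hence $\xi(s)$ lies within $CKe^{-Ms}$ of a fixed submanifold of positive codimension.

The points under consideration are therefore an $e^{2Cs}$-Lipschitz image of a set of measure $O(Ke^{-Ms})$. Taking $M>2C\dim\xi$ and $s\to\infty$ shows that they form a null set. Fubini's theorem and a countable union over $K$, charts and integer entry times finish the proof. □

## C Cooling and the First Two Directions

Fix an initialization that satisfies Lemmas B.1 and B.3 and has $\langle U,V\rangle\ne0$. Choose $s_0\ge2$ at which its hot trajectory has small $\rho$ and satisfies the four inequalities $X>Y$. By continuous dependence, the same holds for all large $\tau_0$ and all initializations in a small neighborhood $\mathcal G$.

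All estimates in Appendices C and D are uniform on $\mathcal G$. Countably many such neighborhoods cover almost all of $\mathcal M$.

### C.1 The cooling phase

Put $h(s)=\int_0^s\gamma=(\tau_0^2-\tau^2)/2$. Let $s_1$ and $s_2$ be the first times after $s_0$ at which $\gamma=\frac34$ and $\gamma=\varepsilon_0\tau_0^{-2}$, respectively. Here $\varepsilon_0$ is a sufficiently small constant. Write $\bar x=|x|+|\widetilde P|+|\widetilde Q|$.

**Lemma C.1 (Cooling).** *We have*
$$s_1=\frac{\tau_0^2}2+O(\tau_0),\qquad t(s_1)=\frac{a\tau_0^3}{3\pi}+O(\tau_0^2),\qquad s_2-s_1=O(\log\tau_0).$$
*On $[s_0,s_2]$, we have $h=s+O(\tau_0)$ and*
$$|x|\asymp e^{-2h},\quad |y|\asymp e^{-2s},\quad |p|\asymp|q|\asymp e^{-\beta s},\quad w\le C|x||p|,\tag{11}$$
$$\ell_A,\ \ell_B=2h+\beta s+O(\log s).\tag{12}$$
*At $s_2$, we have $|u+v|\asymp|x||y|$ and $|u-v|+20\bar x|y|\le|u+v|/4$.*

*Proof.* **Step 1 (slow variables before $s_1$).** Summing the first inequalities in (10) gives $\rho\le Ce^{-\beta s/2}$, so $\int\rho\le C$. The two inequalities together then give $X\asymp e^{-\int\kappa}$ for each triple. These are the rates in (11).

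By (6), $1-\gamma=\tau_*/\tau+O(\rho)$ and $dt=(a/\pi)\tau(1+O(\rho))\,ds$. Integrating with $\gamma\,ds=-\tau\,d\tau$ gives $s-h=O(\tau_0)$ and the formulas for $s_1$ and $t(s_1)$.

**Step 2 (fast variables before $s_1$).** Since $\log(1/\rho)\ge cs$, (8) gives
$$w'\le-csw+C|x||p|,\qquad (|u|+|v|)'\le-cs(|u|+|v|)+C|x||y|.$$
Normalize by setting $\hat u=u/(|x||y|)$ and $\hat P=\widetilde P/(|x||p|)$, and likewise $\hat v$ and $\hat Q$. The sum $R$ of their four norms is $O(1/s)$. Since $\mathcal D\le C\omega(w)$, we obtain $\mathcal E=O(\rho|x|)$.

The unit vectors $\hat x,\hat y,\hat p$ in the directions of $x,y,p$ therefore move at speed $O(\rho)$. Moreover,
$$\begin{aligned}
\hat u'&=\hat v+\hat x\hat y^\top+(2-\gamma\ell_A)\hat u+O\big(\gamma R+\rho(1+R)\big),\\
\hat P'&=-(\gamma+\beta m)\hat x\hat p^\top+\beta(1-\gamma\ell_A)\hat P+O\big(\gamma R+\rho(1+R)\big).
\end{aligned}\tag{13}$$

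**Step 3 (continuation to $s_2$).** Continue while $R\le\tau_0$ and $s\le\min(s_2,s_1+\tau_0)$. On this interval $\rho\le e^{-c\tau_0^2}$ and $\mathcal E=O(\rho|x|)$. Hence the rates for $x,y,p,q$ and the equations (13) persist.

The temperature equation is
$$\tau'=-(\tau-\tau_*)/\tau^2+O(\rho),\tag{14}$$
so $\gamma\asymp e^{-(s-s_1)/\tau_*^2}$. Also $\ell_A,\ell_B\ge c\tau_0^2$, which gives
$$R'\le C+(C-c\gamma\tau_0^2)R .$$
Thus $R=O(1/\tau_0)$ while $\gamma\ge1/\tau_0$. The coefficient of $R$ exceeds $-1$ only for a bounded time before $s_2$, so $R=O(1)$ throughout.

The continuation therefore reaches $s_2=s_1+O(\log\tau_0)$. This proves (11), and the errors in (13) are $O(s^{-1/2})$ on all of $[s_0,s_2]$.

**Step 4 (distance from rank one).** Let $\zeta=-\hat x^\top\hat P\hat p$. At a large fixed time, $|\zeta|$ is small. From then on, (13) and $\gamma+\beta m\ge\beta-O(\rho)$ give
$$\zeta'\ge\beta/2+\beta(1-\gamma\ell_A)\zeta .$$
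For $\zeta>0$, (7) gives $\ell_A\le C(s+|\log\zeta|)$. Hence $\zeta'\ge\beta/4$ whenever $-\frac14\le\zeta\le c/s$, and so $\zeta\ge c/s$ after a bounded time. Therefore
$$c|x||p|/s\le|u|+|\widetilde P|\le C|x||p|,$$
and (12) follows from (7). On the initial bounded interval, $\ell_A$ is bounded by Appendix A.

**Step 5 (the seed).** On $[s_1,s_2]$, Step 3 and (12) give $\gamma(\ell_A-\ell_B)R=o(1)$. With $z=\hat x^\top(\hat u+\hat v)\hat y$, we obtain
$$(\hat u-\hat v)'=(1-\gamma\ell_A)(\hat u-\hat v)+o(1),\qquad z'=2+(3-\gamma\ell_A)z+o(1).$$
The first equation gives $\hat u-\hat v=o(1)$. By the second, $z$ becomes and remains positive, and $z'\ge1$ once $\gamma\ell_A\le3$. This last condition holds for a time at least $c\log(1/\varepsilon_0)-C$ before $s_2$. For small $\varepsilon_0$ we get $z(s_2)\ge100$, which proves the final assertion. □

### C.2 Uniform control after cooling

Let $\mathcal C_k$ be the set of states with $P=Q=0$, $U=V$ and $\alpha=k/a^2$, for which $\Pi=kUU^\top$ is a projector of rank $k$. On $\mathcal C_k$ we have $\mathcal L=-k/a^2$ and $G_A=G_B=\Pi$.

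**Lemma C.2.** *The following hold on $[s_1,\infty)$ for large $\tau_0$.*

*(i) $\alpha\asymp\tau\asymp1$ and $\int|\gamma|\,ds\le C$.*

*(ii) $|K_A-K_B|+\Psi=o(1)$, uniformly in time.*

*(iii) For each $\epsilon>0$, the time spent farther than $\epsilon$ from $\bigcup_{k=1}^r\mathcal C_k$ is at most $C_\epsilon$.*

*(iv) If $\mathcal L\le-(k-1)/a^2-\epsilon$, then $\sigma_k(U),\sigma_k(V)\ge c\epsilon$.*

*Proof.* By (6), $\mathcal L(s_1)=-7/(16a^2)+o(1)$. Since $\mathcal L\ge-2\alpha$, the temperature is bounded above from then on. Apply bounded length on the set $\{\frac12<|W_A|,|W_B|<2,\ 0<\tau<C\}$. It gives $\int|\gamma|\,ds=\int\tau\,|d\tau|\le C$.

For $\mathcal I=W_AW_A^\top-W_BW_B^\top$, equation (4) gives
$$\mathcal I'=-\frac{2\gamma}a(\Lambda_AK_A-\Lambda_BK_B).$$
Put $\iota=|\mathcal I|+\Psi$, so that $|K_A-K_B|\le a\iota$. Lemma A.1(iii) and (4) give $\iota'\le C|\gamma|\,\omega(\iota)$. Since $\iota(s_1)=o(1)$ and $\int_{0}dz/\omega(z)=\infty$, this proves (ii).

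Consequently $\operatorname{tr}(K_AK_B)\ge c$. Negative loss then forces $\alpha\le C$, which completes (i).

At a negative-loss equilibrium with $\iota=0$, put $G=a^2\alpha UU^\top$. Stationarity gives $V=GU$ and $U=GV$. So $G$ is the projector onto the range of $U$, and the state lies in some $\mathcal C_k$. By compactness and (ii), the gradient is bounded below wherever the trajectory is $\epsilon$-far from these sets. The total decrease of the loss is bounded, which proves (iii).

Finally, let $Y=\alpha V^\top U$. Then
$$\mathcal L\ge\sum_j\big(a^2\sigma_j(Y)^2-2\sigma_j(Y)\big)\ge-\frac{k-1}{a^2}-2r\sigma_k(Y),$$
which gives (iv). □

Between $S_k$ and $S_{k+1}$, the value of the loss allows only $\mathcal C_k$ in (iii). Also $0<S_1-s_1\le C$.

### C.3 The second direction

**Lemma C.3.** *We have $S_2-s_2=2\tau_0^2+O(\tau_0)$, and $\ell_A,\ell_B\le C\tau_0^2$ at all times.*

*Proof.* Now write
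$$X=|u+v|,\qquad Y=|u-v|+20\bar x|y|,\qquad \epsilon=\rho+|\gamma|(\ell_A+\ell_B),\qquad \rho_-=\rho-|u|-|v|.$$
At $s_2$, Lemma C.1 gives $X=e^{-2\tau_0^2+O(\tau_0)}$, $Y\le X/4$ and $\rho=X^{\beta/4+o(1)}$.

For small constants $\varepsilon_1$ and $\varepsilon_2$, continue while
$$Y\le X/2,\qquad \rho\le X^{\beta/5},\qquad \epsilon\le\varepsilon_1,\qquad X\le\varepsilon_2 .$$
On this interval, (8) gives
$$|X'-X|\le Y/10+C\epsilon X,\qquad Y'\le-Y+C\epsilon X,\qquad \rho_-'\le C\epsilon(\rho_-+X).$$
In particular $X'\ge X/2$. Since $|u|\asymp|v|\asymp X$, we have $\ell_A,\ell_B\le C\log(1/X)\le C\tau_0^2$. Equation (14) then gives
$$|\gamma|\le C\varepsilon_0\tau_0^{-2}e^{-c(s-s_2)}+CX^{\beta/5},\qquad \epsilon\le C\varepsilon_0e^{-c(s-s_2)}+CX^{\beta/6}.$$

These constants do not depend on $\varepsilon_0$ or $\varepsilon_2$. For small $\varepsilon_0$ and $\varepsilon_2$, therefore, $\epsilon<\varepsilon_1$ and $\int\epsilon\le C$. It follows that $\rho\le C(\rho(s_2)+X)$ and $(Y/X)'\le-Y/X+C\epsilon$. So the continuation can end only at $X=\varepsilon_2$.

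We also have $\int Y/X\le C$, so $X\asymp X(s_2)e^{s-s_2}$. Thus $X$ reaches $\varepsilon_2$ after a time $2\tau_0^2+O(\tau_0)$. By (6), this happens before $S_2$.

The last doubling of $X$ moves the state a fixed distance in bounded time, so it lowers the loss by a fixed amount. As $\mathcal L(s_2)=-1/a^2+o(1)$, we then have $\mathcal L\le-1/a^2-c$. By Lemma C.2(iii), $S_2$ follows within bounded time. By Lemma C.2(iv), $\ell_A$ and $\ell_B$ are bounded from then on. □

**Proof of Theorem 1(i).** We have $T_1=t(s_1)+O(1)$. By Lemma C.2(iii), the average of $dt/ds=1/(2\alpha)$ over $[S_1,S_2]$ tends to $a^2/2$. Lemmas C.1 and C.3 now give both formulas. □

## D The Rank-Two Plateau

Let $L$ be as in (2). Equation (12), Lemma C.2(i) and Lemma C.3 give
$$\int_{s_0}^{s_2}\gamma\min(\ell_A,\ell_B)\,ds=L+o(L),\qquad \int_0^\infty|\gamma|\max(\ell_A,\ell_B)\,ds=L+o(L).\tag{15}$$

### D.1 The lower bound

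**Lemma D.1.** *We have $\sigma_3(W(S_2))\le e^{-\beta L+o(L)}$, and $\sigma_3(Z(s))\le e^{s-L+o(L)}$ for all $s\ge S_2$. Consequently $S_3\ge L-o(L)$.*

*Proof.* By Lemma A.1(i), each diagonal block in (5) has only one direction that is not strongly damped. On $[s_0,s_2]$, the largest eigenvalues of $H$ and $\widetilde H$ are therefore at most $C$, and their third largest satisfy
$$\lambda_3(H)\le C-\gamma\min(\ell_A,\ell_B),\qquad \lambda_3(\widetilde H)\le C-\beta\gamma\min(\ell_A,\ell_B).$$

The derivative of $\log(\sigma_1\sigma_2\sigma_3)$ is at most the sum of the three largest eigenvalues. The intervals $[0,s_0]$ and $[s_2,S_2]$ contribute $O(\tau_0^2)$ to its integral. At $S_2$, the first two singular values of $Z$ and $W$ are bounded below. So (15) gives both estimates at $S_2$.

Afterward $H\preceq(1+C|\gamma|)I$, which extends the estimate for $Z$. Finally, $\sigma_3(Z(S_3))\ge c$ by Lemma C.2(iv). □

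### D.2 The upper bound

We must rule out cancellations that make the remaining seeds much smaller than $e^{-L}$. We first give a sufficient condition for escape. We then show that it holds on most of every tiny ball, and pull this statement back to the initialization.

For $\xi=(\xi_1,\xi_2)\in\mathbb R^{2d}$, write $\xi_\pm=(\xi_1\pm\xi_2)/\sqrt2$.

**Lemma D.2 (Escape criterion).** *Suppose that at some time $s_4\ge S_2$, every $\xi$ in the range of $Z$ satisfies $|\xi_-|\le o(1)|\xi_+|$. Then*
$$S_r\le s_4+(1+o(1))\log\frac1{\sigma_r(Z(s_4))}+o(L).$$

*Proof.* Lemmas A.1(iii) and C.2 give $G_A-G_B=o(1)$ after $S_2$. Along $\xi'=H\xi$, the ratio $\chi=|\xi_-|/|\xi_+|$ therefore obeys
$$\chi'\le\big(-2+\lambda_{\max}(G_A)-\lambda_{\min}(G_A)\big)\chi+o(1)(1+\chi^2).$$
The coefficient is bounded. By Lemma C.2(iii), it is at most $-\frac12$ outside a set of times of bounded measure. So $\chi=o(1)$ forever.

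Near $\mathcal C_k$ with $k<r$, the $r$th left singular vector of $Z$ is thus close to some $(z,z)/\sqrt2$. It is orthogonal to the first $k$ singular vectors, so $\Pi z$ is small, and its Rayleigh quotient for $H$ is close to $1$.

For each $\epsilon>0$, we therefore have $(\log\sigma_r(Z))'\ge1-\epsilon$ before $S_r$, outside a set of times of measure $C_\epsilon$. On that set the derivative is bounded. Since $\sigma_r(Z)$ is bounded above, the claim follows. □

Fix a small $\delta>0$, and put $s_3=\tau_0^3$ and $\varrho=e^{-(1+\delta)L}$. Call a trajectory from $\mathcal G$ *slow* if $S_r>(1+11\delta)L$.

**Lemma D.3 (Slow states are locally rare).** *Let $\mathcal B\subset\mathcal M\times\mathbb R_{>0}$ be a ball of radius $\varrho$ whose center is visited during $[s_3,s_3+1]$ by a trajectory from $\mathcal G$. The points of $\mathcal B$ visited by slow trajectories during $[s_3,s_3+1]$ have relative volume at most $e^{-\delta L+o(L)}$.*

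*Proof.* **Step 1 (a reference propagator).** Let $\Phi$ be the propagator of $\xi'=H\xi$ along the central trajectory for the next $8\delta L$ units of time.

By Lemmas C.2(iii) and D.1, the loss equals $-2/a^2+o(1)$ both before and after this window. The state therefore moves by $o(1)$ on each bounded subinterval. Lemma C.2(iii) then makes it uniformly $o(1)$-close to $\mathcal C_2$ on the window, so
$$\xi_\pm'=(\pm I-\Pi)\xi_\pm+o(1)|\xi| .$$

If $\epsilon\to0$ slowly enough, the function $|\xi_-|-\epsilon|\xi_+|$ has derivative at most $-\frac12$ times itself. Writing $\mathsf A\xi=(\Phi\xi)_+$, we get
$$|(\Phi\xi)_-|\le\epsilon|\mathsf A\xi|+e^{-4\delta L}|\xi|\quad\text{for all }\xi,\tag{16}$$
$$|\mathsf A\xi|\ge e^{-o(L)}|\xi|\quad\text{if }|\xi_-|\le\epsilon|\xi_+|.\tag{17}$$
In particular, $\sigma_d(\mathsf A)\ge e^{-o(L)}$. Also $\|\mathsf A\|\le e^{C\delta L}$.

**Step 2 (a thin exceptional set).** Rotate the signal coordinates to the right singular basis of $Z$ at the center. Throughout $\mathcal B$, the columns $Z_3,\dots,Z_r$ have norm at most $e^{-L+o(L)}$, by Lemma D.1. The first two columns are well conditioned, and we may take $\epsilon$ so that they span a plane inside $\{|\xi_-|\le\epsilon|\xi_+|/2\}$.

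Call a point of $\mathcal B$ *exceptional* if $|\mathsf AZ\mathbf c|\le\varrho e^{-\delta L}$ for some unit vector $\mathbf c$. By (17), the first two coordinates of $\mathbf c$ are then $o(1)$. So for some $j\ge3$, the vector $\mathsf AZ_j$ lies within $C\varrho e^{-\delta L}$ of a bounded linear combination of the other columns of $\mathsf AZ$.

Parametrize $\mathcal B$ by solving the two norm constraints for the largest entries in the first columns of $U$ and $V$. Varying $Z_j$ changes those entries by at most $e^{-2L+o(L)}$, which remains negligible after applying $\mathsf A$.

The other columns span at most $r-1<d$ dimensions. With the remaining coordinates fixed, $Z_j$ is therefore confined to a slab of width $\varrho e^{-\delta L+o(L)}$. By Fubini's theorem, the exceptional points have relative volume at most $e^{-\delta L+o(L)}$.

**Step 3 (other points are not slow).** Take a non-exceptional point and a unit vector $\mathbf c$. If $|Z\mathbf c|\ge e^{-(1-\delta)L}$, then (17) applies to $Z\mathbf c$. Otherwise we use $|\mathsf AZ\mathbf c|\ge e^{-(1+2\delta)L}$. In both cases,
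$$|\mathsf AZ\mathbf c|\ge e^{-3\delta L}|Z\mathbf c| .$$

Near $\mathcal C_2$ the field is Lipschitz and $H$ is $\frac12$-Hölder. The point's own propagator thus differs from $\Phi$ by at most $\varrho^{1/2}e^{C\delta L}\le e^{-4\delta L}$. By (16), the hypothesis of Lemma D.2 holds at the end of the window, with $\sigma_r(Z)\ge\frac12e^{-(1+2\delta)L}$. Hence $S_r\le(1+10\delta+o(1))L$. □

**Proposition D.4.** *The slow initializations in $\mathcal G$ have surface measure at most $e^{-\delta L+o(L)}$.*

*Proof.* Since $\langle U,V\rangle\ne0$ initially, there is $s_\flat\in(0,1]$ such that $|\gamma|\ge c$ on $[0,s_\flat]$. Let $\mathcal T$ be the union of the slow trajectories over this interval. Because $|\tau'|\ge c/\tau_0$ there, the measure to be bounded is at most $C\tau_0\operatorname{vol}\mathcal T$.

Let $\phi$ denote the flow. Cover $\phi_{s_3}\mathcal T$ by balls of radius $\varrho$ that are centered in it and have bounded overlap.

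By Lemma A.1(ii), the Jacobian of the field is
$$-\gamma\operatorname{diag}(\ell_A\mathcal S_A,\ \ell_B\mathcal S_B,\ 0)+O(1).$$
Along a central trajectory, both encoders have $\sigma_2\ge e^{-C\tau_0^2}$. Moving the state by at most $e^{-\tau_0^3}$ therefore changes this Jacobian, and the divergence, by $O(1)$.

Now run the flow backward from one of the balls. Since $\|\mathcal S_A\|,\|\mathcal S_B\|\le1$, Gronwall's inequality and (15) keep every backward trajectory within
$$\varrho\,e^{L+o(L)}=e^{-\delta L+o(L)}\ll e^{-\tau_0^3}$$
of the central one. By Liouville's formula, the Jacobian determinant of $\phi_{-s_3}$ varies over the ball by a factor of at most $e^{O(s_3)}=e^{o(L)}$.

By Lemma D.3, $\mathcal T$ thus fills at most a fraction $e^{-\delta L+o(L)}$ of the preimage of each ball. These preimages have bounded overlap and lie in $\mathcal M\times[\tau_0-1,\tau_0+1]$. Summing over the balls proves the claim. □

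**Proof of Theorem 1(ii).** Since $\delta$ is arbitrary, Lemma D.1 and Proposition D.4 give $S_k/L\to1$ in probability for $3\le k\le r$. By Lemma C.2, $dt/ds$ is bounded after $s_1$, and its average over $[S_2,S_3]$ tends to $a^2/4$. As $T_2=o(L)$, we conclude that $T_k/L\to a^2/4$ in probability. The lower bound does not use Proposition D.4, so it holds almost surely. □

### D.3 The nuisance exponent

**Proof of Theorem 2.** Put $L'=(1-\delta)L$, and work on $[S_2,L']$. Let $\epsilon(s)$ be the distance from the state to $\mathcal C_2$. Lemmas C.2(iii) and D.1 give $\int\epsilon=o(L)$.

**Step 1 (the outputs stay near a plane).** Let $F$ project onto the last $r-2$ right singular vectors of $Z$. In (5), $\gamma=O(\epsilon)$ and $\mathsf E=\operatorname{diag}(F,0)+O(\epsilon)$. Hence
$$\big(\sigma_3(W)^2\big)'\le4\sigma_3(Z)^2+C\epsilon\,\sigma_3(W)^2 .$$
Lemma D.1 then gives
$$\sigma_3(W)\le e^{o(L)}\big(e^{-\beta L}+e^{s-L}\big)\le e^{\beta(s-L)+o(L)}.\tag{18}$$

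**Step 2 (upper bound).** Let $\Pi$ now project onto the first two left singular vectors of $W$. The corresponding spectral gap is bounded below, so $W'=W\widetilde H$ gives $\|\Pi'\|\le C\sigma_3(W)$.

The leading rank-two eigenprojector of $K_A$ is within $C\sigma_3(W)$ of $\Pi$ and commutes with $\Lambda_A$. Also $(I-\Pi)K_B=O(\sigma_3(W))$. Therefore
$$(I-\Pi)G_A\Pi=O(\sigma_3(W)),\qquad G_A=\Pi+O(\epsilon).$$
For $X=|\Pi P|$ and $Y=|(I-\Pi)P|$, equation (4) yields
$$X'\le(-\beta+C\epsilon)X+C\sigma_3(W)Y,\qquad Y'\le C\epsilon Y+C\sigma_3(W)X .$$

By (18), the quantity $\Xi=e^{\beta(s-L')}X+Y$ obeys $\Xi'\le(C\epsilon+o(1))\Xi$. By Lemma D.1, it starts below $e^{-\beta L'+o(L)}$. The same argument applies to $Q$, so
$$\Psi(L')\le e^{-2\beta L'+o(L)} .$$
Later, $\Psi'\le C|\gamma|\Psi$, so $\Psi$ grows by at most a constant factor. Since $L'<S_3$ and $\delta$ is arbitrary, the almost-sure upper bounds follow.

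**Step 3 (lower bound).** By (11), $|P(s_2)|\ge e^{-O(\tau_0^2)}$. By (4), $(\log|P|)'\ge-\beta\|G_A\|$. We have $\|G_A\|=1$ on $\mathcal C_2$, and both $S_3/L$ and $S_r/L$ tend to $1$ in probability. Lemmas C.2 and C.3 therefore give
$$\frac1L\int_{s_2}^{S_r}\|G_A\|\,ds\longrightarrow1\quad\text{in probability}.$$
So $\Psi(T_r)\ge e^{-(2\beta+o(1))L}$ in probability. Since $2\beta L=\beta(2+\beta)\tau_0^4/4$, the proof is complete. □

## E Identical Encoders

**Proof of Theorem 3.** By symmetry and uniqueness, $W_A=W_B$ at all times, so $x=y=0$. By Lemma B.1, we may choose $s_0$ with $\rho(s_0)$ as small as we like.

The first inequality in (10) still gives $\rho\le Ce^{-\beta s/2}$ up to $s_1$. As before, $h(s_1)=\tau_0^2/2+O(1)$ and $t(s_1)=O(\tau_0^3)$. The proof of Lemma C.2 applies unchanged.

**Step 1 (depth of the collapse).** The source terms in (8) now vanish. By (7) and (8), the quantity $\lambda=\log(1/w)$ satisfies
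$$\lambda'\ge(\beta\gamma-C\rho)\lambda-C\quad\text{on }[s_0,s_1].$$
Since $\lambda(s_0)$ is large, this gives $\lambda\ge ce^{\beta h}$.

Conversely, $\mu=\log(1/\sigma_2(P))$ is at least $\lambda$, and it satisfies
$$\mu'\le\beta\|G_A\|\le(\beta\gamma+C\rho)\mu+C .$$
Hence $\mu$ and $\|G_A\|$ are at most $Ce^{\beta h}$.

Put $\chi=\log(1/\sigma_2(U))$, which is almost surely finite at time zero. We have $\chi\ge\lambda$. Since $U'=(I-G_A)U$, we also have $\chi'\le\|G_A\|$. As $h'\ge\frac34$ on $[s_0,s_1]$, these two bounds give
$$\chi(s_1)\asymp e^{\beta\tau_0^2/2}.$$

**Step 2 (recovery).** Let $z$ be a second left singular vector of $U$. After $s_1$,
$$\chi'=-1+a\alpha\,z^\top K_Az+O\big(|\gamma|(1+\chi)\big).$$
The middle term is nonnegative and bounded. By Lemma C.2(iii), it is at most $\frac12$ before $S_2$, outside a set of times of bounded measure. Since $\int|\gamma|\le C$, an integrating factor bounded above and below removes the last term.

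Thus, up to constant factors, $\chi$ decreases linearly until $S_2$. It is always nonnegative, and $\chi(S_2)\le C$ by Lemma C.2(iv). Hence $S_2-s_1\asymp\chi(s_1)$. Since $dt/ds\asymp1$ after $s_1$, we conclude that $T_2\asymp e^{\beta\tau_0^2/2}$. □
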